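\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\title{Online Recurrent Learning with Horizon-Free Noise\\ via Fluctuation and Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network that learns from a stream needs gradients that reach far into the past and cost no more than running the network. Real-Time Recurrent Learning (RTRL) meets only the first requirement. Its unbiased approximations UORO, KF-RTRL and OK are cheaper, but their noise-to-signal ratio grows linearly with the length $\tau$ of the dependencies. We show that this growth can be avoided at the cost of a forward pass. Fluctuation--Dissipation RTRL (FD-RTRL) injects into one tangent vector exactly the variance that the network dissipates, and correlates this vector with its own past. It is unbiased and applies to every architecture under the contraction assumption used to analyse KF-RTRL. It stores as many numbers as UORO and needs five Jacobian products per step on average. When sensitivities accumulate diffusively, its variance grows like $\tau\log^2\tau$ instead of $\tau^2$. When the time scales of the network are comparable, its variance is $O(n)$ times the squared size of the true sensitivity for all inputs and all $\tau$, where $n$ is the number of units. A variant needs neither strict contraction nor knowledge of $\tau$. We also prove two lower bounds. No algorithm in the class containing UORO, KF-RTRL and OK avoids the linear growth. And on a learning problem with long dependencies, gradient descent with FD-RTRL needs no more data than the best learner of any kind with the same memory, up to a constant and the word length.
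\end{abstract}

\section{Introduction}

Much of the data that learning systems face arrives as a stream. A recurrent neural network (RNN) suits this setting: it spends a fixed amount of time and memory on each input, and its state can still depend on the distant past.

Training does not share this property. Backpropagation through time (BPTT) stores the past, and its truncated form \cite{wp} ignores everything older than a fixed number of steps. Real-Time Recurrent Learning (RTRL) \cite{wz} does neither, but on a dense RNN with $n$ units it takes $\Theta(n^4)$ time per step and $\Theta(n^3)$ memory.

Unbiased approximations trade this cost for noise, and the noise has two sources \cite{cm}. UORO \cite{uoro} runs at the cost of a forward pass. It mixes the $n$ units with random signs, which causes \emph{spatial} noise. It also mixes the $\tau$ time steps that matter, which causes \emph{temporal} noise. Mujika, Meier and Steger \cite{kf} removed the spatial noise with KF-RTRL, at $n$ times the running time, and asked for further reductions of both noise and time. Benzing et al.\ \cite{ok} then made every compression step optimal. The temporal noise survived both improvements. It grows with the length of the dependencies, so it is worst on the tasks that motivate online learning.

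This paper removes the temporal noise and keeps the cost of UORO. The idea comes from statistical physics. A system in thermal equilibrium responds to a perturbation in the same way as its own fluctuations are correlated in time. We put the linearized network into such an equilibrium and read the gradient off its fluctuations.

We obtain the following results.
\begin{itemize}
\item FD-RTRL is an unbiased online gradient estimator for arbitrary contracting RNNs with the time and memory of a forward pass. Its variance is governed by the true sensitivities, not by the number of steps that contribute to them (Theorem~\ref{thm:main}).
\item With logarithmic overhead, the method works for all non-expansive RNNs and adapts to the rate at which the gradient decays (Theorem~\ref{thm:adaptive}).
\item On a simple gated network, every algorithm in the framework of \cite{ok} with $r\le n/4$ terms has noise-to-signal ratio at least $\tau/(8r)-1$. The average of $r$ copies of FD-RTRL has ratio $O(n/r)$ for every $\tau$ (Theorem~\ref{thm:separation}).
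\item On a learning problem with long dependencies, FD-RTRL attains the optimal trade-off between memory and data among all learners, whether or not they use gradients (Theorem~\ref{thm:learning}).
\end{itemize}

\section{Related Work}

The closest algorithms are UORO \cite{uoro}, KF-RTRL \cite{kf}, and the Optimal Kronecker-Sum (OK) and Kronecker-Triple-Product (KTP) approximations \cite{ok}. All descend from the sign trick of \cite{nbt}; see \cite{mcs} for a survey. Cooijmans and Martens \cite{cm} separate spatial from temporal noise and optimize the covariance of the perturbations that UORO injects. In all these methods, the factor that lives in parameter space accumulates the \emph{injected noise}. In ours it accumulates the \emph{tangent vector itself}.

Temporal noise can also be avoided by perturbing the parameters in one fixed direction \cite{dodge,essingle}. The noise-to-signal ratio is then about the number of parameters, which is $n^2$ for a dense RNN. Other work accepts bias \cite{snap} or restricts the recurrence to be diagonal \cite{zucchet,irie}, in which case RTRL is exact only within a single layer \cite{elsayed}. An efficient online method for general recurrences is still listed as an open problem \cite{schlegel}.

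If the Jacobians can be inverted, the backward recursion can be run forward in time. This underlies the Green's function method \cite{green} and Moonwalk \cite{moonwalk}. For orthogonal Jacobians, our estimator is a random projection of that idea. In general it uses no inverses and allows singular Jacobians.

Our main tool is the fluctuation--dissipation relation \cite{kubo}, whose operator form is the isometric dilation of a contraction \cite{nagy}. Learning rules in neuroscience have used fluctuations of activity as a heuristic stand-in for injected noise \cite{legenstein,miconi}. We are not aware of an earlier use of the relation to approximate RTRL without bias. Our noise sampler combines Chebyshev sampling \cite{fixman} with a random degree, as in \cite{rg}. Lemma~\ref{lem:doubling} adapts a doubling argument for stationary sequences \cite{pu}, and Theorem~\ref{thm:learning} follows the Fisher information method of \cite{bho}.

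\section{Real-Time Recurrent Learning and Temporal Noise}\label{sec:rtrl}

An RNN is a differentiable map $h_t=f(x_t,h_{t-1},\theta)$ with state $h_t\in\R^n$ and parameters $\theta\in\R^p$. Write $H_t=\partial h_t/\partial h_{t-1}$, $F_t=\partial h_t/\partial\theta$ and $G_t=dh_t/d\theta$. RTRL computes the \emph{sensitivity} $G_t$ from
\begin{equation}\label{eq:rtrl}
G_t=H_tG_{t-1}+F_t,\qquad G_0=0 .
\end{equation}
The gradient of a loss $L_t(h_t)$ is $\delta_t^\top G_t$, where $\delta_t=\nabla L_t(h_t)$. Let $\Phi_{t,s}=H_t\cdots H_{s+1}$, with $\Phi_{t,t}=I$. For an interval of time steps $J$ with last element $b$, let
\[
G(J)=\sum_{s\in J}\Phi_{b,s}F_s
\]
be the sensitivity accumulated during $J$. Thus $G_t=G([1,t])$.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\op$ for the spectral norm, and $\Var[X]=\E\|X-\E X\|^2$. A \emph{Jacobian product} is the product of $H_t$, $H_t^\top$ or $F_t^\top$ with a vector. It costs a constant number of forward steps \cite{gw}. As in \cite{kf}, the parameters are held fixed in the analysis of the estimators. In Section~\ref{sec:fd} the inputs are fixed too, and expectations refer to the algorithm's randomness.

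KF-RTRL is analysed under the assumption $\|H_t\|_\op\le\beta<1$. We call $\tau=1/(1-\beta)$ the \emph{horizon}. The algorithm writes each term $\Phi_{t,s}F_s$ as a Kronecker product, and sums the left and the right factors separately with random signs. Every pair of times then contributes a cross term. Even for the best fixed scaling of the factors, Lemma~3 of \cite{kf} gives the variance
\[
\Big(\sum_s\|\Phi_{t,s}F_s\|\Big)^2+\|G_t\|^2-2\sum_s\|\Phi_{t,s}F_s\|^2 .
\]
Suppose that about $\tau$ terms matter, and that they have norm about $C$ and are roughly orthogonal. Then the signal $\|G_t\|^2$ is of order $C^2\tau$ and the variance is of order $C^2\tau^2$. The extra factor $\tau$ is the temporal noise.

\section{Fluctuation--Dissipation RTRL}\label{sec:fd}

FD-RTRL keeps a vector $v_t\in\R^n$ and a vector $w_t\in\R^p$, and estimates $G_t$ by $G'_t=v_tw_t^\top$. It has the following guarantees.

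\begin{theorem}\label{thm:main}
Let $\beta>0$ satisfy $\|H_s\|_\op\le\beta$ for all $s$, and let
\[
\cE_t=\sum_{s=1}^t\beta^{2(t-s)}\big(\|G_s\|^2-\|H_sG_{s-1}\|^2\big).
\]
For every architecture and every input sequence, the following hold.
\begin{enumerate}
\item $\E[G'_t]=G_t$.
\item $\Var[\delta^\top G'_t]\le 6\|\delta\|^2\cE_t$ for all $\delta\in\R^n$, and hence $\Var[G'_t]\le 6n\,\cE_t$.
\item If $\beta=1-1/\tau<1$, then
\[
\cE_t\le\tfrac43(3+\log_2\tau)^2\,\Gamma_t^2,\qquad\text{where}\quad
\Gamma_t^2=\max_{J\subseteq[1,t],\ |J|\le\tau}\ \frac{\tau}{|J|}\,\|G(J)\|^2 .
\]
\item If in addition no singular value of any $H_s$ is below $1-\kappa/\tau$, where $1\le\kappa\le\tau$, then $\cE_t\le\kappa\max_{s\le t}\|G_s\|^2$. For $\kappa=1$ we have $\cE_t=\|G_t\|^2$.
\end{enumerate}
The algorithm keeps $n+p$ numbers between steps and uses five Jacobian products per step in expectation.
\end{theorem}

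Statement 3 assumes only what \cite{kf} assumes. If sensitivities accumulate diffusively, meaning $\|G(J)\|^2\le C^2|J|$ for all intervals $J$, it bounds the variance by $O(nC^2\tau\log^2\tau)$. In the situation described in Section~\ref{sec:rtrl}, this is $O(n\log^2\tau)$ times the signal. Statement 4 covers networks whose time scales differ by at most a factor $\kappa$. It needs no assumption on the inputs, and the horizon does not appear in its bound.

Algorithm~\ref{alg:fd} lists one step. Here $\cT_k$ is the Chebyshev polynomial with $\cT_k(\cos\varphi)=\cos k\varphi$. The lemmas below explain the design, and the proofs omitted there are in the appendix.

\begin{algorithm}
\caption{One step of FD-RTRL. Initially $v_0\sim\mathcal N(0,I)$ and $w_0=0$.}\label{alg:fd}
\begin{algorithmic}
\STATE \textbf{Inputs:} $x_t$, $h_{t-1}$, $\theta$, $v_{t-1}$, $w_{t-1}$, and the bound $\beta$
\STATE \textbf{/* Advance the network; $A_t$ and $F_t$ are used only through products */}
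\STATE $h_t\leftarrow f(x_t,h_{t-1},\theta)$, \quad $A_t\leftarrow H_t/\beta$
\STATE \textbf{/* Draw noise with covariance $I-A_tA_t^\top$ */}
\STATE Draw $\xi\sim\mathcal N(0,I)$ and, independently, $j\in\{0,1,2,\dots\}$ with probability $\frac34\,4^{-j}$
\STATE $\eta_t\leftarrow\frac1{\sqrt3}\big(\xi-\cT_{2^j}(2A_tA_t^\top-I)\,\xi\big)$
\STATE \textbf{/* Update the tangent vector and its trace */}
\STATE $v_t\leftarrow A_tv_{t-1}+\eta_t$, \quad $w_t\leftarrow\beta w_{t-1}+F_t^\top v_t$
\STATE \textbf{Output:} the gradient estimate $\langle\delta_t,v_t\rangle\,w_t$
\end{algorithmic}
\end{algorithm}

\subsubsection*{Why the FD-RTRL algorithm works}

Multiplication by $A_t$ shrinks an isotropic random vector, and the covariance it loses is $I-A_tA_t^\top$. We want to put back exactly this amount. A matrix square root would be too expensive, and a fixed polynomial approximation would cause bias. A polynomial of random degree avoids both problems.

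\begin{lemma}\label{lem:sampler}
Let $\|A\|_\op\le1$ and let $\eta$ be drawn from $A$ as in Algorithm~\ref{alg:fd}. Then $\E[\eta]=0$ and $\E[\eta\eta^\top]=I-AA^\top$. For every vector $a$ and matrix $B$,
\begin{equation}\label{eq:fourth}
\E\big[\langle a,\eta\rangle^2\|B^\top\eta\|^2\big]\le4\|a\|^2\,\E\|B^\top\eta\|^2 .
\end{equation}
Drawing $\eta$ takes $O(n)$ memory and an expected three products with $A$ or $A^\top$.
\end{lemma}

The tangent vector therefore stays in equilibrium, and its correlations are the products of Jacobians that we need.

\begin{lemma}\label{lem:fd}
For $s\le t$, we have $\beta^{t-s}\,\E[v_tv_s^\top]=\Phi_{t,s}$.
\end{lemma}

\begin{proof}
If $\E[v_{t-1}v_{t-1}^\top]=I$, then $\E[v_tv_t^\top]=A_tA_t^\top+(I-A_tA_t^\top)=I$. This gives the case $s=t$ by induction. For $s<t$, the vector $\eta_t$ is centred and independent of $v_s$, so $\E[v_tv_s^\top]=A_t\,\E[v_{t-1}v_s^\top]$.
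\end{proof}

For an interval $J$ with last element $b$, define $Y(J)=\sum_{s\in J}\beta^{b-s}F_s^\top v_s$. Lemma~\ref{lem:fd} gives
\begin{equation}\label{eq:unbiased}
\E\big[v_b\,Y(J)^\top\big]=G(J).
\end{equation}
Since $w_t=Y([1,t])$, the estimator is unbiased.

In UORO, both factors are sums of about $\tau$ independent perturbations, so both grow with the horizon. Here $v_t$ does not grow at all. The next lemma reduces the variance to the size of the other factor.

\begin{lemma}\label{lem:variance}
If $a\in\R^n$ is fixed and $Y$ is a linear function of $v_0,\dots,v_b$, then
$\Var[\langle a,v_b\rangle Y]\le6\|a\|^2\,\E\|Y\|^2$.
\end{lemma}

That size can be computed exactly. We have $\E\|F_t^\top v_t\|^2=\|F_t\|^2$, and $\beta\,\E[v_tw_{t-1}^\top]=H_tG_{t-1}$. Hence, by \eqref{eq:rtrl},
\begin{align*}
\E\|w_t\|^2&=\beta^2\,\E\|w_{t-1}\|^2+2\langle F_t,H_tG_{t-1}\rangle+\|F_t\|^2\\
&=\beta^2\,\E\|w_{t-1}\|^2+\|G_t\|^2-\|H_tG_{t-1}\|^2 .
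\end{align*}
It follows that $\E\|w_t\|^2=\cE_t$. Regrouping the sum gives
\begin{equation}\label{eq:energy}
\cE_t=\|G_t\|^2+\sum_{s=2}^t\beta^{2(t-s)}\big(\beta^2\|G_{s-1}\|^2-\|H_sG_{s-1}\|^2\big).
\end{equation}
So $\cE_t$ is the sensitivity that is still present, plus the sensitivity that was recently lost at a rate faster than $\beta$. The last lemma bounds it without any lower bound on the singular values.

\begin{lemma}\label{lem:doubling}
Let $\beta\le1$ and $|J|=2^k$. Suppose that $\|G(J')\|^2\le C^2|J'|$ for all intervals $J'\subseteq J$ with $|J'|\le\max\{1,|J|/2\}$. Then $\E\|Y(J)\|^2\le(1+k/2)^2C^2|J|$.
\end{lemma}

\subsubsection*{Networks without a fixed horizon}

An RNN built for long memory may have Jacobians of norm exactly one, and its actual rate of forgetting may be unknown and change over time. For such networks we set $\beta=1$ and keep several traces.

The past is partitioned into blocks as in an exponential histogram \cite{dgim}. A block $J$ with last element $b$ stores $u_J=\Phi_{t,b}v_b$ and $Y(J)$. At time $t$ we update $v_t$ as before, multiply every $u_J$ by $H_t$, and append the block $\{t\}$. Whenever three blocks have the same length, we merge the two oldest of them by adding their traces and keeping the more recent vector $u_J$. The estimate is
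\[
G''_t=\sum_Ju_J\,Y(J)^\top .
\]

\begin{theorem}\label{thm:adaptive}
Suppose that $\|H_s\|_\op\le1$ for all $s$. Then $\E[G''_t]=G_t$. Let $C_t^2=\max_{J\subseteq[1,t]}\|G(J)\|^2/|J|$. For $\delta\in\R^n$, let $\lambda_s=\Phi_{t,s}^\top\delta$ be the error vector that BPTT would compute for time $s$. Then
\[
\Var[\delta^\top G''_t]\le36\,(1+\log_2t)^3\,C_t^2\sum_{s=1}^t\|\lambda_s\|^2 .
\]
Step $t$ uses $O(\log t)$ Jacobian products in expectation and $O((n+p)\log t)$ memory.
\end{theorem}

The exact gradient is $\sum_s\lambda_s^\top F_s$. If its terms are uncorrelated, its mean square is $\sum_s\E\|\lambda_s^\top F_s\|^2$. The bound is a sum of squares of the same kind, whereas the sign trick produces the square of a sum.

\subsubsection*{Comparison of FD-RTRL with earlier algorithms}

Table~\ref{tab} compares the methods on the network of Section~\ref{sec:variance}. FD-RTRL improves on UORO by a factor $\tau$ at the same cost. It is $n$ times faster than KF-RTRL, and it is also less noisy once $\tau$ is much larger than $n$. The noise level $O(n)$ can be reached trivially by running exact RTRL for one random column of the weight matrix and multiplying the result by $n$, but that takes $n^3$ time.

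\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Time per step & Memory & Noise-to-signal ratio\\
\midrule
RTRL & $n^4$ & $n^3$ & $0$\\
UORO & $n^2$ & $n^2$ & $\Omega(n\tau)$\\
KF-RTRL & $n^3$ & $n^2$ & $\Omega(\tau)$\\
OK with $r$ terms & $rn^3$ & $rn^2$ & $\Omega(\tau/r)$\\
One random parameter direction & $n^2$ & $n^2$ & $\Theta(n^2)$\\
RTRL for one random column & $n^3$ & $n^2$ & $\Theta(n)$\\
\midrule
FD-RTRL & $n^2$ & $n^2$ & $O(n)$\\
FD-RTRL, average of $r$ copies & $rn^2$ & $rn^2$ & $O(n/r)$\\
\bottomrule
\end{tabular}
\caption{Cost and noise on the network \eqref{eq:net}, for $r\le n/4$ and $\tau\ge16r$.}\label{tab}
\end{table}

There is no conflict with the optimality theorem for OK. That theorem concerns algorithms whose every step is unbiased given the previous estimate. FD-RTRL is not of this kind, since
\[
\E[G'_t\mid v_{t-1},w_{t-1}]=H_tG'_{t-1}+F_t+A_t(v_{t-1}v_{t-1}^\top-I)A_t^\top F_t .
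\]
The last term has mean zero only after averaging over $v_{t-1}$. As with UORO, the errors at nearby times are correlated. On a long stream one should take $\beta$ somewhat larger than the norms of the Jacobians, so that $v_t$ forgets its past.

Unlike KF-RTRL, the method places no condition on how the parameters enter the network. The Euclidean norm can also be replaced by any known one of the form $\|R_t\,\cdot\|$. If $R_t$ is invertible and $\|R_tH_tR_{t-1}^{-1}\|_\op\le\beta$, we apply the algorithm to the recursion for $R_tG_t$.

For $h_t=\phi(\beta Wh_{t-1}+Ux_t)$ with $W$ orthogonal and $|\phi'|\le1$, the rule becomes local. The matrix $I-A_tA_t^\top$ is diagonal, so unit $i$ simply adds Gaussian noise of variance $1-\phi_i'^2$, and this noise also satisfies \eqref{eq:fourth}. The trace of $U_{ij}$ accumulates $\phi'_iv_ix_j$, and one global number $\langle\delta_t,v_t\rangle$ converts all traces into updates.

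\section{Lower Bounds}\label{sec:lower}

We now show that the earlier algorithms cannot be tuned to match FD-RTRL, and that its remaining factor $n$ cannot be avoided. Both results use the gated network
\begin{equation}\label{eq:net}
h_t=\beta\,\diag(d_t)\,Wh_{t-1}+\Theta x_t,\qquad h_0=0,\quad\beta=1-1/\tau .
\end{equation}
Here $W$ is a fixed orthogonal matrix, the gates $d_t\in\{\pm1\}^n$ are part of the input, and $\Theta\in\R^{n\times n}$ is trained. With $\theta=\vect(\Theta)$ we have $F_t=x_t^\top\otimes I$, which is the Kronecker structure that KF-RTRL exploits.

\subsection{Noise of stepwise unbiased algorithms}\label{sec:variance}

Call an online estimator $X_t$ \emph{stepwise unbiased} if $X_0=0$ and the expectation of $X_t$, given the past and the current input, is $H_tX_{t-1}+F_t$. This is the framework of \cite{ok}. It contains UORO, KF-RTRL, OK and KTP, as well as their averages, with any adaptive rescaling.

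\begin{theorem}\label{thm:separation}
In \eqref{eq:net}, let all entries of all $d_t$ and $x_t$ be independent uniform signs. Let $t\ge\tau$ and $1\le r\le n/4$, and define the noise-to-signal ratio $\rho=\E\|X_t-G_t\|^2/\E\|G_t\|^2$.
\begin{enumerate}
\item If $X$ is stepwise unbiased and always has rank at most $r$, then $\rho\ge n\tau/(11r)-1$.
\item If $X$ is stepwise unbiased and is always a sum of at most $r$ products $u^\top\otimes B$ with $u\in\R^n$ and $B\in\R^{n\times n}$, then $\rho\ge\tau/(8r)-1$.
\item If $X$ is the average of $r$ independent copies of FD-RTRL, then $\rho\le6n/r$.
\end{enumerate}
\end{theorem}

The proof tracks a nuclear norm. An unbiased step cannot decrease it on average, and every new input increases it. Making each step optimal therefore leaves the temporal noise in place.

\subsection{Learning from a delayed query}

A variance bound says nothing about learners that do not estimate gradients. To include them, we count the data needed to learn the network itself.

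Each training example is an input sequence of length $T=\tau$, followed by a uniformly random query $q\in\{1,\dots,n\}$ and a label $y\in\{0,1\}$. The label equals $1$ with probability $\sigma((h_T)_q)$. Here $\sigma$ is the logistic function, and $h_T$ is computed by \eqref{eq:net} with an unknown matrix $\Theta^*$ satisfying $\|\Theta^*\|\le1$. Examples are independent.

An \emph{$M$-bit learner} has an unlimited long-term store, for instance for weights and optimizer state. It may read the store at any time and rewrite it after each label. While the inputs arrive it may compute anything, but only $M$ bits of the result survive until $q$ and $y$ are revealed. Random bits are free. Every learner with $M$ bits of memory in total is of this kind.

\begin{theorem}\label{thm:learning}
Let $n\ge2$ be a power of two and let $T$ be any multiple of $n^2$. There are a matrix $W$, a gate sequence and a Gaussian input distribution for which the following hold.
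\begin{enumerate}
\item After $N$ examples, the output $\hat\Theta$ of every $M$-bit learner satisfies
\[
\sup_{\|\Theta^*\|\le1}\E\|\hat\Theta-\Theta^*\|^2\ \ge\ \frac{n^4}{N(M/n+1)+\pi^2n^4}.
\]
\item For $1\le r\le n$, projected stochastic gradient descent with the average of $r$ copies of FD-RTRL achieves $\E\|\hat\Theta-\Theta^*\|^2\le c\,n^3/(rN)$ for every $\Theta^*$, where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

For $M\ge n$ and $\varepsilon\le1/(2\pi^2)$, every learner thus needs at least $n^5/(4M\varepsilon)$ examples to reach error $\varepsilon$. FD-RTRL with $m=r(n^2+n)$ stored numbers needs $O(n^5/(m\varepsilon))$ examples, whatever their length. The bounds match up to a constant and the number of bits per stored number, for all memory sizes between those of UORO and RTRL. For $r=1$ the method has the time and memory of a forward pass, and no amount of extra computation would reduce its need for data by more than that factor.

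\section{Conclusion}

We have shown that unbiased online gradients need not suffer from temporal noise. One tangent vector, held in equilibrium by noise that takes three Jacobian products on average to draw, carries credit over arbitrarily long horizons. The earlier family of algorithms provably cannot do this, and for long dependencies the spatial noise that remains is forced by the memory budget.

The results have limits. The bounds are useful when the Jacobians are non-expansive in a known norm, which trained networks need not satisfy. The quantity $\cE_t$ can be much larger than $\|G_t\|^2$ when most of the sensitivity decays far faster than the horizon. Optimality is proved only for horizons of at least $n^2$, and for horizons below $n$, BPTT already fits into the memory of the weights. We have not analysed the effect of changing the parameters within a sequence, and we report no experiments.

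The most useful next step may be to find the right norm online, which would bring the method to gated networks with strongly non-normal Jacobians.

\appendix
\section{Appendix}

\subsection{Basic Notation}

The Frobenius inner product is $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. The nuclear norm $\|X\|_*$ is the sum of the singular values of $X$. We use three standard facts.
\begin{itemize}
\item[(a)] Centred jointly Gaussian scalars satisfy $\E[X^2Y^2]\le3\,\E[X^2]\,\E[Y^2]$.
\item[(b)] If $X$ has rank at most $r$, then $\|X\|^2\ge\|X\|_*^2/r$.
\item[(c)] For orthogonal projections $\Pi$ and $\Pi'$, we have $\|X\|_*\ge\|\Pi X\Pi'\|_*+\|(I-\Pi)X(I-\Pi')\|_*$.
\end{itemize}
Fact (c) follows from the duality between the nuclear and spectral norms, since the optimal test matrices for the two blocks add up to a matrix of spectral norm at most one.

\subsection{Proof of Lemma \ref{lem:sampler}}

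The matrix $K=I-AA^\top$ is symmetric with eigenvalues in $[0,1]$. Take an eigenvector and write its eigenvalue as $\sin^2\varphi$. On this eigenvector $2AA^\top-I$ acts as $\cos2\varphi$. Therefore
\[
Q_j=\tfrac12\big(I-\cT_{2^j}(2AA^\top-I)\big)
\]
acts on it as $\frac12(1-\cos2^{j+1}\varphi)=\sin^2(2^j\varphi)$. In particular $\|Q_j\|_\op\le1$.

The identity $\sin^4\psi=\sin^2\psi-\frac14\sin^22\psi$ gives the telescoping sum
\[
\sum_{j\ge0}4^{-j}\sin^4(2^j\varphi)=\sin^2\varphi .
\]
Hence $\sum_j4^{-j}Q_j^2=K$. Given $j$, the vector $\eta=\sqrt{4/3}\,Q_j\xi$ is centred Gaussian with covariance $\frac43Q_j^2$. Thus $\E[\eta]=0$ and
\[
\E[\eta\eta^\top]=\sum_j\tfrac34\,4^{-j}\cdot\tfrac43\,Q_j^2=K .
\]

Given $j$, we have $\E[\langle a,\eta\rangle^2\mid j]\le\frac43\|a\|^2$. Applying fact (a) to each coordinate of $B^\top\eta$ yields
\[
\E\big[\langle a,\eta\rangle^2\|B^\top\eta\|^2\mid j\big]\le4\|a\|^2\,\E\big[\|B^\top\eta\|^2\mid j\big].
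\]
Averaging over $j$ proves \eqref{eq:fourth}.

The recurrence $\cT_{k+1}(z)=2z\cT_k(z)-\cT_{k-1}(z)$ evaluates $\cT_{2^j}(2AA^\top-I)\xi$ with a constant number of stored vectors and $2^j$ multiplications by $AA^\top$. The expected number of products is $\sum_j\frac34\,4^{-j}\,2^{j+1}=3$. \qed

\subsection{Proof of Lemma \ref{lem:variance}}

Put $\eta_0=v_0$, which satisfies \eqref{eq:fourth} by fact (a). The vectors $\eta_0,\dots,\eta_b$ are independent and centred. Write
\[
X:=\langle a,v_b\rangle=\sum_sX_s,\quad X_s=\langle a_s,\eta_s\rangle,\qquad Y=\sum_sY_s,\quad Y_s=B_s^\top\eta_s ,
\]
with deterministic $a_s$ and $B_s$. Here $a_s=(A_b\cdots A_{s+1})^\top a$, so $\|a_s\|\le\|a\|$. Lemma~\ref{lem:fd} gives $\E[X^2]=\|a\|^2$. Let $m_s=\E[X_sY_s]$ and $m=\sum_sm_s=\E[XY]$.

Expand $\E[X^2\|Y\|^2]$ as a fourfold sum. A term in which some index occurs exactly once vanishes. Therefore
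\begin{align*}
\E[X^2\|Y\|^2]&=\sum_s\E[X_s^2\|Y_s\|^2]+\sum_{s\ne s'}\E[X_s^2]\,\E\|Y_{s'}\|^2+2\sum_{s\ne s'}\langle m_s,m_{s'}\rangle\\
&\le4\|a\|^2\,\E\|Y\|^2+\|a\|^2\,\E\|Y\|^2+2\|m\|^2 .
\end{align*}
For the first sum we used \eqref{eq:fourth} and $\sum_s\E\|Y_s\|^2=\E\|Y\|^2$. Subtract $\|m\|^2$ from both sides. The claim follows because $\|m\|^2\le\|a\|^2\,\E\|Y\|^2$ by Cauchy--Schwarz. \qed

\subsection{Proof of Lemma \ref{lem:doubling}}

We use induction on $k$. For $J=\{s\}$ we have $\E\|Y(J)\|^2=\|F_s\|^2=\|G(J)\|^2\le C^2$.

Now let $|J|=2^{k+1}$. Split $J$ into its earlier half $J_1$, with last element $m$, and its later half $J_2$. Then $Y(J)=\beta^{|J_2|}Y(J_1)+Y(J_2)$.

Unrolling the recursion for $v$ gives $Y(J_2)=B^\top v_m+Y'$. Here $B$ is deterministic, and $Y'$ is centred and independent of $v_0,\dots,v_m$. Since $v_m$ has covariance $I$, we get $\|B\|^2\le\E\|Y(J_2)\|^2$. By \eqref{eq:unbiased},
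\[
\E\langle Y(J_1),Y(J_2)\rangle=\big\langle B,\E[v_mY(J_1)^\top]\big\rangle=\langle B,G(J_1)\rangle .
\]
Put $\alpha=1+k/2$. The induction hypothesis, Cauchy--Schwarz and $\beta\le1$ give
\[
\E\|Y(J)\|^2\le2\alpha^2C^22^k+2\,(\alpha C2^{k/2})(C2^{k/2})=(\alpha^2+\alpha)\,C^2|J|\le(\alpha+\tfrac12)^2C^2|J| .
\]
This is the claim for $k+1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Statement 1 is \eqref{eq:unbiased}. The first bound in statement 2 is Lemma~\ref{lem:variance} with $Y=w_t$, since $\E\|w_t\|^2=\cE_t$. Summing it over an orthonormal basis of vectors $\delta$ gives the second.

For statement 3, extend time to $s\le0$ by setting $H_s=0$ and $F_s=0$ and letting the $v_s$ be independent standard Gaussian vectors. This is consistent with the recursion and changes neither $w_t$ nor the nonzero values of $G(J)$. Let $k=\lceil\log_2\tau\rceil$, so that $\tau\le2^k<2\tau$. Cut the past into consecutive intervals $J_0,J_1,\dots$ of length $2^k$, where $J_0$ ends at $t$. Then
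\[
w_t=\sum_{i\ge0}\beta^{i2^k}Y(J_i),\qquad\beta^{2^k}\le1/e .
\]
Lemma~\ref{lem:doubling} applies to every $J_i$ with $C^2=\Gamma_t^2/\tau$. The triangle inequality in $L^2$ gives
\[
\cE_t^{1/2}\le\frac1{1-1/e}\cdot\frac{3+\log_2\tau}{2}\cdot\sqrt2\,\Gamma_t .
\]
Squaring proves the statement, because $\frac12(1-1/e)^{-2}<\frac43$.

For statement 4, let $\beta_0=1-\kappa/\tau\in[0,\beta]$. The bracket in \eqref{eq:energy} is at most $(\beta^2-\beta_0^2)\|G_{s-1}\|^2$. Moreover,
\[
\beta^2-\beta_0^2=(\kappa-1)(1-\beta)(\beta+\beta_0)\le(\kappa-1)(1-\beta^2).
\]
Summing the geometric series gives $\cE_t\le\|G_t\|^2+(\kappa-1)\max_{s<t}\|G_s\|^2$. For $\kappa=1$ every bracket vanishes.

Finally, a step uses one product for $A_tv_{t-1}$, one for $F_t^\top v_t$, and an expected three for $\eta_t$. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}

The merging rule preserves the following properties. Block lengths are powers of two. They do not increase towards the present. Every power of two up to the largest length occurs once or twice. Hence there are $N_t\le2(1+\log_2t)$ blocks, which gives the bounds on the cost. Also, the last block is $\{t\}$, and every other block $J$ has a successor $J^+$ with $|J^+|\ge|J|/2$.

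Write $b(J)$ for the last element of $J$. By \eqref{eq:unbiased},
\[
\E[G''_t]=\sum_J\Phi_{t,b(J)}G(J)=G_t .
\]
Furthermore, $\delta^\top G''_t=\sum_J\langle\lambda_{b(J)},v_{b(J)}\rangle\,Y(J)^\top$. The variance of a sum of $N_t$ terms is at most $N_t$ times the sum of their variances. Lemmas~\ref{lem:variance} and~\ref{lem:doubling} therefore give
\[
\Var[\delta^\top G''_t]\le6N_t\,(1+\log_2t)^2\,C_t^2\sum_J|J|\,\|\lambda_{b(J)}\|^2 .
\]
Since $\lambda_{s-1}=H_s^\top\lambda_s$, the norm $\|\lambda_s\|$ is non-decreasing in $s$. So $|J|\,\|\lambda_{b(J)}\|^2\le2\sum_{s\in J^+}\|\lambda_s\|^2$ for every block except the last, which contributes $\|\lambda_t\|^2$. The sum over $J$ is thus at most $3\sum_s\|\lambda_s\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:separation}}

Each $H_t$ is $\beta$ times an orthogonal matrix. Statement 3 therefore follows from statements 2 and 4 of Theorem~\ref{thm:main} with $\kappa=1$.

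For the lower bounds, note that the $F_s$ are centred, independent of each other and of the gates, and satisfy $\|F_s\|^2=n^2$. Hence
\begin{equation}\label{eq:signal}
\E\|G_t\|^2=n^2\sum_{k<t}\beta^{2k}\le n^2\tau .
\end{equation}
Given all the inputs, a stepwise unbiased estimator has mean $G_t$. So $\rho=\E\|X_t\|^2/\E\|G_t\|^2-1$, and it remains to bound $\E\|X_t\|^2$ from below.

In case 1, let $R$ be the identity map. In case 2, let $R$ be the rearrangement of entries defined by $R(u^\top\otimes B)=u\,\vect(B)^\top$. In both cases $R$ is linear and preserves the Frobenius norm, and $R(X_s)$ has rank at most $r$. Moreover, $Z:=R(H_sX_{s-1})$ is obtained from $R(X_{s-1})$ by multiplying on one side by $\beta$ times an orthogonal matrix. Thus $\|Z\|_*=\beta\|R(X_{s-1})\|_*$.

Let $\Pi$ and $\Pi'$ project onto the column space and the row space of $Z$. Convexity of the nuclear norm and fact (c) give
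\[
\E\|R(X_s)\|_*\ge\E\|Z+R(F_s)\|_*\ge\E\|Z+\Pi R(F_s)\Pi'\|_*+\E\|(I-\Pi)R(F_s)(I-\Pi')\|_* .
\]
The matrices $Z$, $\Pi$ and $\Pi'$ are independent of $x_s$, and $F_s$ is centred. By convexity again, the first term on the right is at least $\E\|Z\|_*$. We now show that the second term is at least a constant $g$ that does not depend on $s$.

In case 1, the matrix $F_s$ has $n$ singular values equal to $\sqrt n$. The matrix $(I-\Pi)F_s(I-\Pi')$ differs from $F_s$ by a matrix of rank at most $2r$. By Weyl's inequality, it has at least $n-2r$ singular values of size at least $\sqrt n$. So we may take $g=n^{3/2}/2$.

In case 2, we have $R(F_s)=x_s\vect(I)^\top$, and the second term equals
\[
\E\big[\|(I-\Pi)x_s\|\cdot\|(I-\Pi')\vect(I)\|\big].
\]
Condition on everything before time $s$. Then $\Pi$ is fixed and $\Pi'$ depends only on $d_s$, so the two factors are independent. We have $\E\|\Pi x_s\|^2\le r$. Let the vectors $\vect(B_i)$ form an orthonormal basis of the row space of $R(X_{s-1})$. Then the vectors $\vect(\diag(d_s)WB_i)$ form an orthonormal basis of the range of $\Pi'$, and
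\[
\E\|\Pi'\vect(I)\|^2=\sum_i\E\Big(\sum_j(d_s)_j(WB_i)_{jj}\Big)^2=\sum_{i,j}(WB_i)_{jj}^2\le r .
\]
Each of the two factors is therefore at most $\sqrt n$ and has second moment at least $n-r$. So each has mean at least $(n-r)/\sqrt n$, and we may take $g=9n/16$.

In both cases $\E\|R(X_s)\|_*\ge\beta\,\E\|R(X_{s-1})\|_*+g$. For $t\ge\tau$ this gives
\[
\E\|R(X_t)\|_*\ge g\tau(1-\beta^t)\ge(1-1/e)\,g\tau .
\]
By fact (b) and Jensen's inequality, $\E\|X_t\|^2\ge(1-1/e)^2g^2\tau^2/r$. This is at least $n^3\tau^2/(11r)$ in case 1 and at least $n^2\tau^2/(8r)$ in case 2. Together with \eqref{eq:signal}, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:learning}}

\paragraph{The task.}
Let $W$ be the cyclic shift. Let $\chi_0,\dots,\chi_{n-1}$ be the rows of an $n\times n$ Hadamard matrix, with $\chi_0$ the all-ones vector. For $\ell\ge0$ define
\[
U_\ell=\diag\big(\chi_{\lfloor\ell/n\rfloor\bmod n}\big)\,W^\ell .
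\]
This sequence has period $n^2$, and $U_0=I$. The matrices $U_0/\sqrt n,\dots,U_{n^2-1}/\sqrt n$ form an orthonormal basis of $\R^{n\times n}$. Indeed, two of them have disjoint supports if their indices differ modulo $n$, and orthogonal sign patterns otherwise.

Each $U_\ell^{-1}U_{\ell+1}$ is a diagonal sign matrix times $W$. We can therefore choose the gates so that $H_{T-\ell}=\beta U_\ell^{-1}U_{\ell+1}$ for $0\le\ell<T$. Then $\Phi_{T,T-\ell}=\beta^\ell U_\ell$. Let the inputs be $x_{T-\ell}=\beta^{-\ell}\sqrt{n/T}\,g_\ell$, with independent $g_\ell\sim\mathcal N(0,I)$. It follows that
\[
(h_T)_q=\langle\Theta,Z_q\rangle,\qquad(Z_q)_{ji}=\sqrt{n/T}\,\sum_{\ell<T}(U_\ell)_{qj}\,(g_\ell)_i .
\]
Each basis matrix occurs $T/n^2$ times in this sum. Hence $\sum_{\ell<T}(U_\ell)_{qj}(U_\ell)_{q'j'}$ equals $T/n$ if $(q,j)=(q',j')$ and $0$ otherwise. So the $n^3$ entries of $Z_1,\dots,Z_n$ are independent standard Gaussians. The $q$-th row of $G_T$ is $\vect(Z_q)^\top$.

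\paragraph{Lower bound.}
Fix the learner's random bits. Its output is then a function of the transcript $(m_i,q_i,y_i)_{i\le N}$, where $m_i$ is the $M$-bit string kept in example $i$. Given the earlier transcript, $m_i$ is a fixed function of the inputs of example $i$, so its law does not depend on the parameter. We bound the Fisher information of one example under this conditioning, and drop the index $i$.

Write $\sigma_q=\sigma(\langle\Theta,Z_q\rangle)$. Given $(m,q)$, the label is Bernoulli with mean $\bar\sigma=\E[\sigma_q\mid m]$. The trace of the Fisher information is therefore
\[
\mathcal I=\E\,\frac{\|\nabla\bar\sigma\|^2}{\bar\sigma(1-\bar\sigma)},\qquad\nabla\bar\sigma=\E[\sigma_q(1-\sigma_q)Z_q\mid m].
\]
Let $u_{m,q}$ be a matrix of unit norm parallel to $\nabla\bar\sigma$. By Cauchy--Schwarz and the concavity of $z(1-z)$,
\begin{align*}
\|\nabla\bar\sigma\|^2&\le\E[\sigma_q(1-\sigma_q)\mid m]\cdot\E[\sigma_q(1-\sigma_q)\langle u_{m,q},Z_q\rangle^2\mid m]\\
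&\le\tfrac14\,\bar\sigma(1-\bar\sigma)\,\E[\langle u_{m,q},Z_q\rangle^2\mid m].
\end{align*}
For each fixed string $z$, the variable $S_z=\sum_q\langle u_{z,q},Z_q\rangle^2$ is chi-squared with $n$ degrees of freedom, so $\E[e^{S_z/4}]=2^{n/2}$. There are at most $2^M$ strings. Since $q$ is uniform and independent of the inputs, Jensen's inequality gives
\[
\mathcal I\le\frac{\E[S_m]}{4n}\le\frac{\E[\max_zS_z]}{4n}\le\frac1n\ln\big(2^M2^{n/2}\big)\le\frac Mn+1 .
\]
By the chain rule for Fisher information, the trace for the whole transcript is at most $N(M/n+1)$, for every $\Theta$.

We use the van Trees inequality \cite{gl} in the form given in the proof of Theorem~3 of \cite{bho}. For all $B>0$ and $d$, there is a prior on $[-B,B]^d$ with the following property. Suppose that an observation takes finitely many values, that their probabilities are continuously differentiable in the parameter, and that the trace of its Fisher information is at most $\bar{\mathcal I}$ on the cube. Then every estimator has Bayes mean squared error at least $d^2/(\bar{\mathcal I}+d\pi^2/B^2)$.

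Take $d=n^2$ and $B=1/n$, so that the cube lies in the unit ball. The resulting bound holds for every choice of the random bits, and hence on average over them. This proves statement 1.

\paragraph{Upper bound.}
Start at $\Theta_1=0$. On example $i$, run $r$ fresh copies of FD-RTRL, and let $\hat Z$ be their average estimate of $Z_q$. Put
\[
\hat g_i=\big(\sigma(\langle\Theta_i,Z_q\rangle)-y\big)\hat Z .
\]
The inner product here is $(h_T)_q$, which the forward pass provides. Let $\Theta_{i+1}$ be the projection of $\Theta_i-\hat g_i/(\mu(i+1))$ onto the unit ball, where $\mu=\sigma'(4)/2$.

Theorem~\ref{thm:main} with $\kappa=1$ gives
\[
\E\|\hat g_i\|^2\le\E\|Z_q\|^2+\frac6r\,\E\|G_T\|^2=n^2+\frac{6n^3}r\le\frac{7n^3}r=:V .
\]

Condition on $\Theta_i$ and let $\Delta=\Theta_i-\Theta^*$. By unbiasedness,
\[
\E\langle\hat g_i,\Delta\rangle=\E\big[\big(\sigma(\langle\Theta_i,Z_q\rangle)-\sigma(\langle\Theta^*,Z_q\rangle)\big)\langle\Delta,Z_q\rangle\big].
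\]
The integrand is non-negative. It is at least $\sigma'(4)\langle\Delta,Z_q\rangle^2$ unless one of the two arguments of $\sigma$ exceeds $4$ in absolute value. That event has probability at most $4e^{-8}<1/12$. By Cauchy--Schwarz, its contribution to $\E\langle\Delta,Z_q\rangle^2=\|\Delta\|^2$ is at most $\sqrt{3/12}\,\|\Delta\|^2=\|\Delta\|^2/2$. Hence $\E\langle\hat g_i,\Delta\rangle\ge\mu\|\Delta\|^2$.

The projection does not increase the distance to $\Theta^*$. So $a_i=\E\|\Theta_i-\Theta^*\|^2$ satisfies
\[
a_{i+1}\le\frac{i-1}{i+1}\,a_i+\frac{V}{\mu^2(i+1)^2}.
\]
Induction gives $a_{i+1}\le V/(\mu^2(i+1))$ for all $i\ge1$. Taking $\hat\Theta=\Theta_{N+1}$ proves statement 2 with $c=7/\mu^2$. \qed

\end{document}
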